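\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\sF{\mathcal{F}}
\def\sG{\mathcal{G}}
\def\sX{\mathcal{X}}
\def\tU{\tilde{U}}
\newcommand{\pf}[1]{\noindent{\sc #1:}\ }
\newcommand{\epf}{\hfill$\square$\par\medskip}

\begin{document}
\begin{center}
{\LARGE\bf On Robust Utility Maximization\\[2mm] and Martingale Transforms}\\[6mm]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
We ask what fraction of the optimal gain in expected utility one portfolio can secure at all bounded stopping times. The utility $U$ is defined on the half line and satisfies the Inada conditions. Markets are arbitrage-free semimartingale models with a uniform integrability condition. The largest fraction available in every such market equals the best constant in an inequality for multiplicative martingale transforms, and the Black--Scholes model supplies the worst case. The fraction is positive exactly when $U'$ is quasisymmetric at the initial wealth and $U$ either is bounded above or satisfies $U(wU(w))=O(U(w))$. The critical growth is $\exp(c\sqrt{\log w})$. For continuous prices and $C^3$ utilities with relative risk aversion at least some $\gamma>1$, we also characterize when the guarantee can be renewed at every stopping time, uniformly in wealth. The condition involves a reverse H\"older inequality for risk aversion, and under it Merton's myopic rule succeeds.

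\section{Introduction}

Optimal investment is usually studied for a given horizon. Merton \cite{Mer} solved the problem for constant coefficients, Karatzas et al.\ \cite{KLS} treated complete markets by the martingale method, and Kramkov and Schachermayer \cite{KS1,KS2} settled the semimartingale case. Bouchard and Pham \cite{BP} and Blanchet-Scalliet et al.\ \cite{BEJM} allow a random horizon whose joint law with the market is known.

Suppose instead that the horizon is an unspecified stopping time. A logarithmic investor is unaffected, because the Kelly, or num\'eraire, portfolio is optimal at all stopping times; see Goll and Kallsen \cite{GK} and Karatzas and Kardaras \cite{KK}. For other preferences the optimizer depends on the horizon. Larsen and Yu \cite{LY} show that the expected utility of the optimal portfolio, liquidated shortly before its intended date, can even tend to $-\infty$.

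The known remedies modify the criterion. Choulli et al.\ \cite{CSL} do this for power utility. Pirvu and Haussmann \cite{PH}, whose paper is our starting point, treat general utilities in a Brownian model. They add to wealth a cash flow which makes one portfolio optimal at every stopping time. Henderson and Hobson \cite{HH} and Musiela and Zariphopoulou \cite{MZ} let the utility itself evolve. These approaches give exact optimality for the new criterion, and leave open how the investor fares under her original one. Long-run results, such as those of Guasoni et al.\ \cite{GMX}, keep the utility but concern deterministic horizons tending to infinity.

Our aim is to find how much robustness is possible when neither wealth nor utility is modified. Let $\rho(U,x)$ be the largest fraction of the optimal utility gain that an investor with capital $x$ can secure, in every market, with one portfolio for all horizons. Comparable questions have been posed in online learning by Luo and Schapire \cite{LS} and in estimation by Kirichenko and Gr\"unwald \cite{KG}.

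Our main contribution is an exact formula, valid for all the utilities and markets of Section 2. Let $\phi$ be the Legendre transform of $U$, normalized at $x$. Theorem \ref{main} states that
$$\rho(U,x)=\inf\frac{\E\phi(LY)}{\E\phi(Y)},$$
where $L$ and $Y$ are the final values of two positive martingales on a finite tree which start from one and never move together. The right side involves no market. It is a multiplicative version of Burkholder's problem on martingale transforms \cite{B66,B84}. In the proof, $Y$ carries the news about prices and $L$ the news about the horizon.

The formula lets us decide which investors have any guarantee at all (Theorem \ref{pos}). If $U''(x)<0$, then $\rho(U,x)>0$ if and only if $U$ is bounded above or $U(wU(w))=O(U(w))$. Thus $\exp(c\sqrt{\log w})$ qualifies, while $\exp((\log w)^a)$ with $1/2<a<1$ does not, and neither does a positive power. When the growth condition fails, every portfolio in the Black--Scholes model gains almost nothing at some horizon where an arbitrarily large gain was available. For unbounded $U$ we also compute the sharp fraction when an additive constant may be lost (Theorem \ref{large}). It is reached by putting half the capital in the Kelly portfolio and half in the bond. This complements the criticism of long-run Kelly investment by Merton and Samuelson \cite{MS}.

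Finally we return to time consistency, which motivated \cite{PH}. Take a $C^3$ utility with relative risk aversion at least some $\gamma>1$. A guarantee uniform in initial wealth exists exactly when $1/U'$ is quasisymmetric (Theorem \ref{unif}). For continuous prices, a uniform guarantee that can be renewed at every stopping time exists exactly when risk aversion also satisfies a reverse H\"older inequality (Theorem \ref{myop}). The second requirement is strictly stronger. We do not treat time consistency for prices with jumps.

The paper is arranged as follows. Section 2 describes the model and Section 3 the objective. Sections 4 and 5 prove the two halves of the formula. Section 6 identifies the robust utility functions and Section 7 studies the myopic portfolio. The lemmas are proved in an appendix.

\section{Model Description}

\subsection{Financial Market}
Let $(\Omega,\sF,\{\sF_t\}_{t\ge0},\P)$ satisfy the usual conditions, with $\sF_0$ trivial. There is a bond of constant price one, and there are $d$ stocks whose prices form a positive semimartingale $S$. We write $\mathcal M_T$ for the set of probabilities on $\sF_T$, equivalent to $\P$, which make $S$ a local martingale on $[0,T]$. A \textit{horizon} is a bounded stopping time.

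\subsection{Portfolio and wealth processes}
A portfolio is a predictable $S$-integrable process $\pi$. We denote by $\sX(x)$ the set of nonnegative wealth processes $X=x+\int\pi\,dS$. They are supermartingales on $[0,T]$ under every $\Q\in\mathcal M_T$.

\subsection{Utility Function}
A utility function $U:(0,\infty)\to\mathbb R$ is strictly increasing, strictly concave and continuously differentiable, with $U'(0+)=\infty$ and $U'(\infty)=0$. We put $U(0)\triangleq U(0+)$, $I\triangleq(U')^{-1}$ and $\tU(z)\triangleq\sup_{w>0}[U(w)-zw]$.

\medskip
\noindent\textit{Standing Assumption 2.1.} For every $T<\infty$, the set $\mathcal M_T$ is nonempty and the family $\{U^+(X_T):X\in\sX(1)\}$ is uniformly integrable.
\medskip

A \textit{market} is a model satisfying this assumption. The integrability condition holds if $U$ is bounded above, or if the dual value function is finite \cite{KS2}. By concavity it does not depend on the initial capital. Every market has a \textit{Kelly portfolio}: a strictly positive $G\in\sX(1)$ such that $X/G$ is a supermartingale for all wealth processes $X$ (see \cite{KK}).

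For $x>0$ define
$$U_x(w)\triangleq\frac{U(xw)-U(x)}{xU'(x)},\qquad \phi(z)\triangleq\sup_{w>0}\,[U_x(w)-z(w-1)].$$
In lemmas and proofs we replace $(U,x)$ by $(U_x,1)$, unless we say otherwise. Then $U(1)=0$, $U'(1)=1$, $\phi(z)=\tU(z)+z$ and $\phi'=1-I$. The function $\phi$ is strictly convex, $\phi(1)=\phi'(1)=0$, and
\begin{equation}\label{fen}
U(w)\le\tU(z)+zw=\phi(z)+z(w-1),
\end{equation}
with equality for $z=U'(w)$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Each proof specifies what $C$ may depend on.

\section{Objective}

An investor who is told the stopping rule $\tau$ in advance obtains
$$u_\tau(x)\triangleq\sup_{X\in\sX(x)}\E U(X_\tau).$$
This is finite, and it is nondecreasing in $\tau$ because she may stop trading. After normalization we write $u_\tau$.

\begin{definition}
A process $X\in\sX(x)$ is $\rho$-robust if, for every horizon $\tau$,
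\begin{equation}\label{rob}
\E U(X_\tau)-U(x)\ \ge\ \rho\,[u_\tau(x)-U(x)].
\end{equation}
We denote by $\rho(U,x)$ the supremum of those $\rho\in[0,1]$ for which every market contains a $\rho$-robust process.
\end{definition}

The answer will be expressed through the zigzag martingales of Burkholder \cite{B84}, called bi-martingales by Aumann and Hart \cite{AH}.

\begin{definition}
A zigzag martingale is a finite binary tree with positive transition probabilities and a label $(\ell,y)\in(0,\infty)^2$ at each node. The label of an inner node is the mean of the labels of its two children, and these differ in exactly one coordinate. We speak accordingly of $\ell$-nodes and $y$-nodes. Let $(L,Y)$ be the label of the random leaf, and set
$$\beta=\beta(U,x)\triangleq\inf\frac{\E\phi(LY)}{\E\phi(Y)}\in[0,1],$$
the infimum being over zigzag martingales with root $(1,1)$ and $Y\not\equiv1$.
\end{definition}

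The product $\ell y$ is a martingale along the tree, and $Y$ keeps only those of its multiplicative increments which occur at $y$-nodes. Burkholder's method encodes $\beta$ in a function of two variables.

\begin{lemma}\label{bell}
There is a function $B:(0,\infty)^2\to\mathbb R$, convex in each variable separately and nonincreasing in the second, such that
\begin{equation}\label{B}
B(\ell,y)\le\tU(\ell y)-\beta\tU(y),\qquad B(\ell,1)\ge\beta-\ell .
\end{equation}
Moreover $\E\phi(LY)\ge\beta\,\E\phi(Y)$ for every zigzag martingale with a root of the form $(\ell,1)$.
\end{lemma}
\pf{Proof} See the Appendix.\epf

\begin{remark}\rm
For $U=\log$ we have $\E\phi(LY)=\E\phi(L)+\E\phi(Y)$, so $\beta=1$. Suppose next that $\phi(1+s)\sim c|s|^p$ as $s\to0$, with $p>1$. Take $Y=1+\epsilon g$ and $L=1+\epsilon(f-g)$, where $g$ is a transform of a martingale $f$ by multipliers in $\{0,1\}$. Letting $\epsilon\to0$ gives $\beta\le c_p^{-p}$, where $c_p$ is the best constant in $\|g\|_p\le c_p\|f\|_p$, found by Choi \cite{Choi}.
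\end{remark}

\section{The complete market solution}

The \textit{Black--Scholes model} has one stock with $dS=S(dt+dW)$ and $S_0=1$, and the filtration of the Brownian motion $W$. Its state price density is $Z=1/S$. Let $\nu_M$ be the exit time of $Z$ from $(1/M,M)$. We call a horizon \textit{confined} if it is at most $\nu_M$ for some $M$.

For $\tau\le\nu_M$ and $X\in\sX(1)$ we have $\E X_\tau\le M$. Since $U^+(w)=o(w)$, the model stopped at $\nu_M$ is a market for every $U$. For confined $\tau$, the martingale method \cite{KLS} gives
\begin{equation}\label{cm}
u_\tau=\min_{y>0}\E\phi(yZ_\tau).
\end{equation}

\begin{theorem}\label{upper}
Let $\rho>\beta(U,x)$. In the Black--Scholes model there are $M$ and horizons $\tau_n\le\nu_M$ such that $u_{\tau_n}(x)-U(x)$ converges to some $u>0$, while
$$\limsup_{n\to\infty}\,\E U(X_{\tau_n})-U(x)<\rho u\qquad\mbox{for every }X\in\sX(x).$$
In particular $\rho(U,x)\le\beta(U,x)$.
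\end{theorem}

The proof uses lotteries over horizons. They are approximated by ordinary stopping times, in the weak sense of Baxter and Chacon \cite{BC}, through the familiar device of reading the lottery from a short initial piece of $W$.

\begin{lemma}\label{lot}
Let $\sigma_1,\dots,\sigma_m\le\nu_M$ be horizons and let $p_1,\dots,p_m>0$ have sum one. There are horizons $\tau_n\le\nu_M$ such that, for every $X\in\sX(1)$,
$$\limsup_n\E U(X_{\tau_n})\le\sum_jp_j\E U(X_{\sigma_j}),\qquad
\lim_n u_{\tau_n}=\min_{y>0}\sum_jp_j\E\phi(yZ_{\sigma_j}).$$
\end{lemma}
\pf{Proof} See the Appendix.\epf

\pf{Proof of Theorem \ref{upper}}
Choose a zigzag martingale with root $(1,1)$ and $\E\phi(LY)<\rho\,\E\phi(Y)$. Choose $M$ so that all $y$-labels lie in $(1/M,M)$. Give each $\ell$-node a coin with the transition probabilities of that node. The coins are independent of each other and of $W$.

We walk down the tree as follows. At an $\ell$-node we toss its coin and pass at once to a child. At a $y$-node whose children carry $y_-<y_+$, we wait until $Z$ hits one of these values and pass to the corresponding child. On arrival at any node, $Z$ equals its $y$-label. Since $Z$ is a continuous martingale tending to zero, the waits are finite and the transition probabilities are those of the tree.

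Let $\sigma$ be the minimum of $T$ and the arrival time at a leaf. Let $L'$ be the $\ell$-label of the last node reached by time $\sigma$. In each step, either the $\ell$-label moves by a fresh coin which preserves its mean, or it stays fixed while the supermartingale $ZX$ moves. Optional sampling at each step gives $\E[L'Z_\sigma X_\sigma]\le1=\E[L'Z_\sigma]$. By \eqref{fen},
$$\E U(X_\sigma)\le a\triangleq\E\phi(L'Z_\sigma)\qquad\mbox{for all }X\in\sX(1).$$
Put $b\triangleq\E\phi(Z_\sigma)$. By bounded convergence, $a<\rho b$ for large $T$. Fix such a $T$.

For each outcome of the coins, $\sigma$ is a horizon not exceeding $\nu_M$. Use this lottery with probability $\epsilon$, and the horizon $0$ otherwise. Lemma \ref{lot} gives horizons with $\limsup_n\E U(X_{\tau_n})\le\epsilon a$ and
$$u_{\tau_n}\to u\triangleq\min_{y>0}\,[(1-\epsilon)\phi(y)+\epsilon\,\E\phi(yZ_\sigma)].$$
The minimizer $y_\epsilon$ satisfies $(1-\epsilon)\phi(y_\epsilon)\le\epsilon b$, so $y_\epsilon\to1$ as $\epsilon\to0$. Hence $u\ge\epsilon\,\E\phi(y_\epsilon Z_\sigma)=\epsilon(b+o(1))$, and $\epsilon a<\rho u$ for small $\epsilon$.\epf

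\begin{remark}\rm
The horizons $\tau_n$ do not depend on $X$. A finite menu of portfolios, from which the investor chooses after learning $\tau$, therefore cannot guarantee more than $\beta$ either. The last paragraph of the proof also shows that if $X$ satisfies \eqref{rob} at all confined horizons, then
\begin{equation}\label{dil}
\E U(X_\sigma)\ge\rho\,\E\phi(Z_\sigma)\qquad\mbox{for every confined }\sigma.
\end{equation}
\end{remark}

\section{The incomplete market solution}

We now show that neither incompleteness nor jumps can lower the guarantee.

\begin{theorem}\label{main}
For every utility function $U$ and every $x>0$, each market contains a $\beta(U,x)$-robust wealth process. Consequently
$$\rho(U,x)=\beta(U,x).$$
\end{theorem}

The key step concerns finitely many horizons. Let $\sX_+$ be the set of processes in $\sX(1)$ which are bounded away from zero.

\begin{lemma}\label{fin}
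For all horizons $\tau_1,\dots,\tau_m$ and every probability vector $p$,
$$\sup_{X\in\sX_+}\sum_jp_j\E U(X_{\tau_j})\ \ge\ \beta\sum_jp_ju_{\tau_j}.$$
\end{lemma}
\pf{Proof} See the Appendix.\epf

We also use two known results. By \v Zitkovi\'c \cite{Zit}, if $\mathcal K\subset L^0_+$ is convex, closed and bounded in probability, then any family of closed convex subsets of $\mathcal K$ with the finite intersection property has a common point. By F\"ollmer and Kabanov \cite{FK}, a c\`adl\`ag process $\xi$ on $[0,T]$ which is a supermartingale under every $\Q\in\mathcal M_T$ has the form $\xi_0+\int\pi\,dS-C$, with $C$ nondecreasing and $C_0=0$.

\medskip
\pf{Proof of Theorem \ref{main}}
Fix $\tau_1,\dots,\tau_m$. The vectors dominated by $(\E U(X_{\tau_j}))_j$ for some $X\in\sX_+$ form a convex subset of $\mathbb R^m$. A linear functional bounded above on this set has nonnegative coefficients. By Lemma \ref{fin} and separation, $(\beta u_{\tau_j})_j$ lies in its closure. So for each $\delta>0$ some $X\in\sX(1)$ satisfies
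\begin{equation}\label{fip}
\E U(X_{\tau_j})\ge\beta u_{\tau_j}-\delta,\qquad j=1,\dots,m.
\end{equation}

Let $\mathbb D$ be the nonnegative dyadic rationals, with a probability $\mu$ charging each of them. Let $\mathcal K$ be the closure in $L^0(\P\otimes\mu)$ of $\{(X_t)_{t\in\mathbb D}:X\in\sX(1)\}$. It is convex, and it is bounded in probability because each $\mathcal M_T$ is nonempty. Every $\xi\in\mathcal K$ is the almost sure limit, at all dyadic times, of a sequence from $\sX(1)$.

Call a horizon simple if it takes finitely many values, all dyadic. By Standing Assumption 2.1, the variables $U^+(\xi_\tau)$, with $\xi\in\mathcal K$ and $\tau\le T$ simple, are uniformly integrable. By Fatou's lemma the convex sets
$$\{\xi\in\mathcal K:\E U(\xi_\tau)\ge\beta u_\tau-\delta\},\qquad\tau\mbox{ simple},\ \delta>0,$$
are closed. By \eqref{fip} they have the finite intersection property. Let $\xi$ be a common point.

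By the conditional Fatou lemma, $\xi$ is a supermartingale on $\mathbb D\cap[0,T]$ under every $\Q\in\mathcal M_T$. Its right limits $\xi_{t+}$ therefore form a c\`adl\`ag supermartingale on $[0,T)$, and $\xi_{0+}\le1$. Stop this process at time $n$, decompose it on $[0,n+1]$, and use the resulting portfolio on $(n-1,n]$. Doing so for all $n$ gives $X\in\sX(1)$ with $X_t\ge\xi_{t+}$ for all $t$.

For an arbitrary horizon $\tau$, let $\tau_n=2^{-n}(\lfloor2^n\tau\rfloor+1)$. These horizons are simple, exceed $\tau$ and decrease to it. Hence
$$\E U(X_\tau)\ge\limsup_n\E U(\xi_{\tau_n})\ge\beta\limsup_nu_{\tau_n}\ge\beta u_\tau .$$
Thus $X$ is $\beta$-robust, and Theorem \ref{upper} gives the equality.\epf

\section{The robust utility functions}

For $K\ge1$ put $\eta_K(t)\triangleq K\max\{t^K,t^{1/K}\}$. A continuous, strictly monotone function $f$ is \textit{$K$-quasisymmetric at $x$ on an interval $J$} if
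$$\frac{|f(v)-f(x)|}{|f(w)-f(x)|}\le\eta_K\Big(\frac{|v-x|}{|w-x|}\Big),\qquad v,w\in J\setminus\{x\}.$$
It is \textit{quasisymmetric at $x$} if this holds for some $K$ and some neighbourhood $J$ of $x$. It then holds, with another $K$, on every compact interval around $x$ in the domain. Exchanging $v$ and $w$ shows that the property passes to $f^{-1}$, with a constant depending only on $K$. A finite nonzero derivative at $x$ is sufficient for it.

\begin{theorem}\label{pos}
We have $\rho(U,x)>0$ if and only if both of the following hold:
\begin{description}
\item[(i)] $U'$ is quasisymmetric at $x$;
\item[(ii)] $U$ is bounded above, or $U(\infty)=\infty$ and $U(wU(w))=O(U(w))$ as $w\to\infty$.
\end{description}
\end{theorem}

The proof rests on two lemmas. The first concerns the following conditions on the normalized utility:
\begin{description}
\item[(C1)] $I$ is $K$-quasisymmetric at $1$ on $[\frac12,\frac32]$, and $I(\frac12)\ge1+1/K$;
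\item[(C2)] $\phi(1/w)\le K\,U(w)$ for all $w\ge2$.
\end{description}

\begin{lemma}\label{quant}
If $\beta\ge b>0$, then (C1) and (C2) hold with $K$ depending only on $b$. Conversely, (C1) and (C2) imply a positive lower bound for $\beta$ depending only on $K$.
\end{lemma}
\pf{Proof} See the Appendix.\epf

For $U$ unbounded above, define
$$\Lambda\triangleq\lim_{c\downarrow0}\ \limsup_{w\to\infty}\frac{U(cwU(w))}{U(w)}\in[1,\infty].$$
Because of the limit in $c$, this number is unchanged by normalization.

\begin{lemma}\label{grow}
Let $U$ be unbounded above. Then $\Lambda<\infty$ if and only if $U(wU(w))=O(U(w))$. For every $\lambda>\Lambda$ there is $y>0$ with $\tU(y/w)\le\lambda U(w)$ for all large $w$.
\end{lemma}
\pf{Proof} See the Appendix.\epf

\pf{Proof of Theorem \ref{pos}}
Condition (i) says that (C1) holds for some $K$. By Theorem \ref{main} and Lemma \ref{quant}, it remains to match (ii) with (C2). If $U$ is bounded above, then $\phi$ is bounded on $(0,1)$ and (C2) holds. Let $U$ be unbounded. From (C2) and \eqref{fen},
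$$U(wU(w))\le\tU(1/w)+U(w)\le(K+1)U(w).$$
Conversely, if $\Lambda<\lambda<\infty$, Lemma \ref{grow} and concavity give $\tU(1/w)\le\lambda U(yw)=O(U(w))$. This implies (C2).\epf

If an additive constant may be lost, the sharp fraction is $1/\Lambda$ and the portfolio is explicit.

\begin{theorem}\label{large}
Let $U$ be unbounded above.
\begin{description}
\item[(i)] If $0<\rho<1/\Lambda$, there is $C=C(U,x,\rho)$ such that, in every market, $X=x(1+G)/2$ satisfies $\E U(X_\tau)\ge\rho u_\tau(x)-C$ for all horizons.
\item[(ii)] If $\rho>1/\Lambda$, no $X\in\sX(x)$ in the Black--Scholes model satisfies such a bound at all confined horizons, whatever $C$.
\item[(iii)] If $\Lambda=\infty$, then for every $X\in\sX(x)$ in that model and every $n$, some confined horizon has $u_\tau(x)\ge n$ and $\E U(X_\tau)\le U(x)+1/n$.
\end{description}
\end{theorem}

\pf{Proof}
For (i), Lemma \ref{grow} gives $y$ and $C'$ with $\tU(y/w)\le U(w)/\rho+C'$ for all $w\ge1/2$. Since $X\ge1/2$ and $X\ge G/2$,
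$$u_\tau\le\E\tU(2y/G_\tau)+2y\le\E\tU(y/X_\tau)+2y\le\E U(X_\tau)/\rho+C'+2y.$$

For the other parts, fix $w>1$ and $\epsilon\in(0,1)$. Let $\sigma$ be the minimum of $T$ and the exit time of $Z$ from $(1/w,M)$. Let $T\to\infty$ and then $M\to\infty$. Then $\P(Z_\sigma=1/w)\to1$. Also $\E\tU(yZ_\sigma)\to\tU(y/w)$, because $Z$ reaches $M$ with probability at most $1/M$ and $\tU(z)=o(z)$ at infinity. Taking $y=wU'(w)$ in \eqref{fen}, we may thus arrange that $\E U(X_\sigma)\le U(w)+1$ for all $X$.

Apply Lemma \ref{lot} to $\sigma$ and $0$, with weights $\epsilon$ and $1-\epsilon$. To bound its minimum from below, use \eqref{fen} with the wealth $\frac12+\frac{w}{2\epsilon}{\bf 1}_{\{Z_\sigma=1/w\}}$ at $\sigma$ and the wealth $\frac12$ at $0$. Their weighted cost is at most one. With $C_0=1-U(1/2)$ and $M,T$ large, we obtain for each $X$ a confined horizon such that
$$\E U(X_\tau)\le\epsilon(U(w)+2),\qquad u_\tau\ge\epsilon U\big(w/(2\epsilon)\big)-C_0 .$$
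Set $\epsilon=1/(2cU(w))$ and let $w\to\infty$ along a suitable sequence. Then
$$\limsup\E U(X_\tau)\le\frac1{2c},\qquad\liminf u_\tau\ge\frac{\Lambda}{2c}-C_0.$$
Small $c$ gives (ii) and large $c$ gives (iii).\epf

\begin{remark}\rm
If $U(w)=\exp(c\sqrt{\log w})$ for large $w$, then $1/\Lambda=e^{-c^2/2}$. For $\exp((\log w)^a)$ we have $\Lambda=1$ when $0<a<1/2$, and $\Lambda=\infty$ when $1/2<a<1$. In general $\Lambda<\infty$ forces $\log U(w)=O(\sqrt{\log w})$. Indeed, let $w_{n+1}=w_nU(w_n)$ and $\lambda_n=\log U(w_n)$, with $w_0$ large. For some constant $c>0$ we have $c\le\lambda_n\le\lambda_{n+1}\le\lambda_n+c$. Hence $\lambda_{n+1}^2-\lambda_n^2\le3c\log(w_{n+1}/w_n)$, and we sum over $n$.
\end{remark}

We next ask for a guarantee uniform in wealth. Put $h\triangleq1/U'$ and $h(0)=0$. The quasisymmetry condition of Beurling and Ahlfors \cite{BA} reads
\begin{equation}\label{BA}
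\frac1C\le\frac{h(x+r)-h(x)}{h(x)-h(x-r)}\le C,\qquad0<r\le x<\infty.
\end{equation}
It implies that $h$ is $K$-quasisymmetric on $[0,\infty)$ at every point, with $K$ depending only on $C$ (see \cite[Chapters 10 and 11]{Hei}).

\begin{theorem}\label{unif}
Suppose $wU'(w)$ is nonincreasing. Then $\inf_{x>0}\rho(U,x)>0$ if and only if \eqref{BA} holds for some $C$.
\end{theorem}

\pf{Proof}
The inverse of $U_x'$ is $I_x(z)=h^{-1}(h(x)/z)/x$. By Theorem \ref{main} and Lemma \ref{quant}, we must show that \eqref{BA} is equivalent to (C1) and (C2) for all $U_x$, with one $K$. No constant below depends on $x$.

Assume \eqref{BA}. Then $h^{-1}$ is uniformly quasisymmetric, which gives the first part of (C1). The second follows by comparing the points $0$ and $2h(x)$, which are equidistant from $h(x)$. For $w\ge2$ we have $wU_x'(w)\le1$, so concavity gives $U_x(tw)-t\le U_x(w)$ for all $t>0$. Hence $\phi(1/w)\le U_x(w)+1/2$. Since $U_x(w)\ge U_x'(2)\ge1/(1+C)$, (C2) follows.

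Assume (C1) and (C2), and put $c=K^{-2}$. Then $I_x(1/2)\ge1+c$ and $I_x(3/2)\le1-c$. For $r\le cx$, the points $z_\pm=h(x)/h(x\pm r)$ therefore lie in $[\frac12,\frac32]$, and $|I_x(z_\pm)-1|=r/x$. By (C1), $|z_+-1|\asymp|z_--1|$. This is \eqref{BA} for $r\le cx$.

Moreover $I_x(1/2)-1\asymp\phi(1/2)\le K$, so (C1) gives $|z_\pm-1|\gtrsim1$ when $r=cx$. Iterating $h((1+c)x)\le2h(x)$ gives $h(2x)\lesssim h(x)$. Thus for $cx\le r\le x$ both increments in \eqref{BA} are comparable to $h(x)$.\epf

\begin{remark}\rm
The correction of \cite{PH} consists of consumption alone when prudence is at most twice risk aversion, that is, when $h$ is convex. Then $wU'(w)$ is nonincreasing, and \eqref{BA} amounts to boundedness of $wh'(w)/h(w)$. In this class, a uniform guarantee without any correction exists exactly when relative risk aversion is bounded.
\end{remark}

\section{The myopic portfolio}

Inequality \eqref{rob} is evaluated at time zero. A time consistent guarantee must also hold when the investor reconsiders later. In this section we assume
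\begin{equation}\label{rra}
U\in C^3,\qquad wA(w)\ge\gamma>1\ \mbox{ for all }w>0,\qquad\mbox{where }A\triangleq-U''/U'.
\end{equation}
In particular $U_x\le1/(\gamma-1)$ for every $x$.

\begin{definition}
A strictly positive $X\in\sX(x)$ is consistently $\rho$-robust if
$$\E[U(X_\tau)|\sF_\sigma]-U(X_\sigma)\ge\rho\,\big(\E[U(X'_\tau)|\sF_\sigma]-U(X_\sigma)\big)$$
for all horizons $\sigma\le\tau$ and all $X'\in\sX(x)$ which agree with $X$ up to $\sigma$.
\end{definition}

When prices are continuous, $dG/G=dN+d\langle N\rangle$ for a continuous local martingale $N$. With $Z\triangleq1/G$, every process $ZX$ is then a local martingale. The \textit{myopic portfolio} is defined by
$$d\hat X=\frac{1}{A(\hat X)}\,\frac{dG}{G},\qquad\hat X_0=x.$$
This is Merton's rule with the current risk aversion. The equation has a unique positive solution, because $1/A$ is $C^1$ and $0<1/A(w)\le w$.

\begin{theorem}\label{myop}
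Under \eqref{rra} the following are equivalent.
\begin{description}
\item[(i)] For some $\rho>0$, the myopic portfolio is consistently $\rho$-robust for every $x$, in every market with continuous prices.
\item[(ii)] For some $\rho>0$ and every $x$, the Black--Scholes model contains a consistently $\rho$-robust process.
\item[(iii)] For some $C$, condition \eqref{BA} holds together with the reverse H\"older inequality
\begin{equation}\label{RH}
r\int_{x-r}^{x+r}A^2(w)\,dw\le C\Big(\int_{x-r}^{x+r}A(w)\,dw\Big)^2,\qquad0<r\le x/2 .
\end{equation}
\end{description}
\end{theorem}

We first record some estimates valid under \eqref{BA}, with constants independent of $x$. For the normalized utility, $\lambda\ge0$ and $0<r\le1/2$, put
$$\Phi(\lambda)\triangleq\phi(1+\lambda),\qquad\psi(w)\triangleq w-1-U(w),\qquad s(r)\triangleq\int_{1-r}^{1+r}A=\log\frac{h(1+r)}{h(1-r)}.$$
Since $h\asymp1$ on $[\frac12,\frac32]$, we have $s(r)\asymp|U'(1\pm r)-1|$ and $s(1/2)\asymp1$. Also $s(r)/s(r')\le\eta_K(r/r')$ for some $K$, which we take large enough for (C1). From (C1) and $\Phi'\le1$ we get $\Phi'(t\lambda)\lesssim t^K\Phi'(\lambda)$ for all $t\ge1$. Finally $\Phi'(U'(1-r)-1)=r$. Together these give
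\begin{equation}\label{est}
\Phi'(s(r))\asymp r,\qquad\Phi(s(r))\asymp rs(r)\asymp\psi(1\pm r),\qquad\Phi(t\lambda)\lesssim t^{K+1}\Phi(\lambda).
\end{equation}

\begin{lemma}\label{key}
Assume \eqref{rra} and (iii). For every continuous local martingale $N$ starting from zero, the associated processes $Z$ and $\hat X$ satisfy
$$\E\tU(Z_\tau)+1\lesssim\E U(\hat X_\tau)$$
at every horizon. The constant depends only on $C$ and $\gamma$.
\end{lemma}
\pf{Proof} See the Appendix.\epf

\pf{Proof of Theorem \ref{myop}}
Assume (iii). By \eqref{fen}, $u_\tau\le\E\tU(Z_\tau)+1$, so Lemma \ref{key} proves (i) for $\sigma=0$. For general $\sigma$, restart $N$ and $\hat X$ at $\sigma$. Apply the lemma, with $x=\hat X_\sigma$, to a regular conditional law of these processes and of $\tau-\sigma$ given $\sF_\sigma$. Since $\E[Z_\tau X'_\tau|\sF_\sigma]\le Z_\sigma\hat X_\sigma$, this proves (i). Clearly (i) implies (ii).

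Assume (ii). Theorems \ref{upper}, \ref{main} and \ref{unif} give \eqref{BA}. Fix $x$ and normalize; no constant below depends on $x$. Let $X$ be consistently $\rho$-robust, and write $dX=\alpha(dt+dW)$. Taking for $X'$ the process $X$ stopped at $\sigma$ shows that $U(X)$ is a submartingale. Its drift is $U'(X)(\alpha-\frac12A(X)\alpha^2)$. Hence $0\le\alpha A(X)\le2$, and
\begin{equation}\label{speed}
\int_0^tA^2(X)\,d\langle X\rangle\le4t .
\end{equation}

Let $r\le1/4$ and $\Sigma^2\triangleq r\int_{1-r}^{1+r}A^2$. Run a Brownian motion from $1$ until it leaves $(1-2r,1+2r)$. Its local time is continuous, and it is positive in the interior of its range. By scaling, there is an absolute constant $c_0>0$ such that, with probability at least $2c_0$, this local time exceeds $c_0r$ throughout $[1-r,1+r]$.

Put $\lambda=\min\{c_0\Sigma/5,1/2\}$. Let $\nu$ be the first time $|X-1|=2r$ and $\zeta$ the first time $|Z-1|=\lambda$. Then $\E\zeta\le4\lambda^2$. Under $d\Q=Z_\zeta\,d\P$, the process $X$ stopped at $\nu\wedge\zeta$ is a time-changed Brownian motion, on an extended space if necessary. On the event just described, $\nu<\zeta$ forces $4\zeta\ge c_0\Sigma^2$, by \eqref{speed} and the occupation formula. Since
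$$\Q(4\zeta\ge c_0\Sigma^2)\le\frac{24\lambda^2}{c_0\Sigma^2}\le c_0,$$
we conclude that $\Q(\zeta\le\nu)\ge c_0$. For $\tau=\nu\wedge\zeta\wedge T$, inequality \eqref{dil} gives
$$\rho\,\E\phi(Z_\tau)\le\E U(X_\tau)\le\E[X_\tau-1]=\E[(X_\tau-1)(1-Z_\tau)]\le2r\lambda .$$
Let $T\to\infty$ and use $\phi(1\pm\lambda)\asymp\lambda\Phi'(\lambda)$. We obtain $\Phi'(\lambda)\lesssim r\asymp\Phi'(s(r))$.

Since $\Phi'(1/2)\gtrsim1$, there is $r_0>0$ such that $\lambda=c_0\Sigma/5$ whenever $r\le r_0$. Then (C1) yields $\Sigma\lesssim s(r)$. In the original units, this is \eqref{RH} for $r\le r_0x$. For $r_0x\le r\le x/2$, cover $[x-r,x+r]$ by a bounded number of intervals $[v-r_0v,v+r_0v]$. This bounds the left side of \eqref{RH} by a constant, while the integral on the right is bounded below.\epf

\begin{remark}\rm
Under \eqref{rra}, condition (iii) holds whenever relative risk aversion is bounded. It is strictly stronger than \eqref{BA}. For example, let
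$$wA(w)=2\Big(\sin^2(\log w)+\frac1{1+w}\Big)^{-1/4}.$$
Near its peaks this behaves like $(t^2+\delta)^{-1/4}$ with $\delta\to0$. These weights are uniformly doubling, but they are not uniformly square integrable near $t=0$. Hence \eqref{BA} holds and \eqref{RH} fails. This investor has a uniform guarantee at time zero and no uniform time consistent one.
\end{remark}

\section{Appendix}

\noindent{\bf Proof of Lemma \ref{bell}:}
Let $B(\ell,y)$ be the infimum of $\E[\tU(LY)-\beta\tU(Y)]$ over zigzag martingales with root $(\ell,y)$. The tree with one node gives the first inequality in \eqref{B}. Joining two trees under a new root shows that $B$ is separately convex, with values in $[-\infty,\infty)$. For the root $(\ell,1)$ we have $\E[LY]=\ell$ and $\E Y=1$, so
$$b(\ell)\triangleq B(\ell,1)+\ell-\beta=\inf\E[\phi(LY)-\beta\phi(Y)].$$
By the definition of $\beta$, $b(1)=0$. Convexity now makes $B$ finite, first on the line $y=1$ and then everywhere.

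The convex function $b$ lies below $\phi$ and touches it at $1$, where $\phi'=0$. Hence $b\ge0$. This proves the second inequality in \eqref{B} and the last assertion. Finally $\tU(y)=o(y)$ at infinity, and a convex function bounded above by $o(y)$ is nonincreasing. This applies to $B(\ell,\cdot)$.\hfill$\diamond$

\bigskip
\noindent{\bf Proof of Lemma \ref{lot}:}
Use $W_{1/n}$ to form a partition $E_1^n,\dots,E_m^n\in\sF_{1/n}$ with $\P(E^n_j)=p_j$. For integrable $\xi$, backward martingale convergence gives $\E[\xi|\sF_{1/n}]\to\E\xi$ in $L^1$. Thus $\E[{\bf 1}_{E_j^n}\xi_n]\to p_j\E\xi$ whenever $\xi_n\to\xi$ in $L^1$. Define the horizons
$$\tau_n\triangleq\nu_M\wedge\sum_j{\bf 1}_{E^n_j}(\sigma_j\vee\tfrac1n).$$
On $E_j^n$ we have $\tau_n=\sigma_j^n\triangleq\nu_M\wedge(\sigma_j\vee\frac1n)$, and $\sigma_j^n\to\sigma_j$. By uniform integrability, $U(X_{\sigma_j^n})\vee(-c)\to U(X_{\sigma_j})\vee(-c)$ in $L^1$. Letting $n\to\infty$ and then $c\to\infty$ proves the first claim.

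Similarly, the convex functions $y\mapsto\E\phi(yZ_{\tau_n})$ converge pointwise to $\sum_jp_j\E\phi(yZ_{\sigma_j})$. The convergence is then uniform on $[1/M,M]$, which contains all the minimizers. The second claim follows from \eqref{cm}.\hfill$\diamond$

\bigskip
\noindent{\bf Proof of Lemma \ref{fin}:}
We first treat a finite probability space with a filtration $\sG_0\subset\dots\subset\sG_m$, where $\sG_0$ is trivial. Let $R_k^j>0$, $0\le j\le m$, be adapted gross returns, with $R^0\equiv1$, and put $P^j_k=R^j_1\cdots R^j_k$. Let $\kappa_1,\dots,\kappa_m$ be stopping times with values in $\{1,\dots,m\}$. A strategy is a predictable sequence of probability vectors $\alpha_k$. Its returns are $r_k=\sum_j\alpha_k^jR_k^j$ and its wealth is $X_k=r_1\cdots r_k$. We claim that
\begin{equation}\label{tree}
\max_\alpha\sum_jp_j\E U(X_{\kappa_j})\ge\beta\sum_jp_j\E U(P^j_{\kappa_j}).
\end{equation}

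Put $a_k=\sum_jp_j{\bf 1}_{\{\kappa_j=k\}}$ and $\bar a_k=\sum_jp_j{\bf 1}_{\{\kappa_j>k\}}$. Both are $\sG_k$-measurable, and $\bar a_{k-1}=a_k+\bar a_k$, $\bar a_0=1$, $\bar a_m=0$. Let $X$ maximize $\E\sum_ka_kU(X_k)$; it exists by compactness. Define
$$H_k\triangleq\frac1{X_k}\,\E\Big[\sum_{i>k}a_iU'(X_i)X_i\,\Big|\,\sG_k\Big],$$
which is positive exactly on $\{\bar a_k>0\}$. On an atom of $\sG_{k-1}$, move a fraction $\epsilon$ of $\alpha_k$ to asset $j$. This multiplies every $X_i$, $i\ge k$, by $1+\epsilon(R_k^j/r_k-1)$. Differentiating at $\epsilon=0$ gives
\begin{equation}\label{foc}
\E\big[R_k^j\,(a_kU'(X_k)+H_k)\,\big|\,\sG_{k-1}\big]\le H_{k-1}.
\end{equation}

We now split marginal utility into two factors. Let $Y_0=1$ and
$$Y_k\triangleq Y_{k-1}\frac{a_kU'(X_k)+H_k}{H_{k-1}}\ \mbox{ on }\{\bar a_{k-1}>0\},\qquad
L_k\triangleq\frac{H_k}{\bar a_kY_k}\ \mbox{ on }\{\bar a_k>0\}.$$
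Outside these sets put $Y_k=Y_{k-1}$ and $L_k=1$. Both processes are positive. By \eqref{foc} with $j=0$, $Y$ is a supermartingale. If $p_j>0$, then $\{\kappa_j\ge k\}\subset\{\bar a_{k-1}>0\}$, so \eqref{foc} also gives $\E[Y_{\kappa_j}P^j_{\kappa_j}]\le1$. By construction,
$$\bar a_{k-1}L_{k-1}=a_k\,U'(X_k)/Y_k+\bar a_kL_k .$$
Use the convexity of $B$ in its first variable, and then its convexity and monotonicity in the second:
\begin{align*}
\E\big[a_kB(U'(X_k)/Y_k,Y_k)+\bar a_kB(L_k,Y_k)\big]&\ge\E\big[\bar a_{k-1}B(L_{k-1},Y_k)\big]\\
&\ge\E\big[\bar a_{k-1}B(L_{k-1},Y_{k-1})\big].
\end{align*}
Summing over $k$ and applying \eqref{B}, we find
$$\E\sum_ka_k\big[\tU(U'(X_k))-\beta\tU(Y_k)\big]\ge B(H_0,1)\ge\beta-H_0 .$$
Here $H_0=\E\sum_ka_kU'(X_k)X_k$. By \eqref{fen}, therefore,
$$\E\sum_ka_kU(X_k)\ge\beta\sum_jp_j\big(\E\tU(Y_{\kappa_j})+1\big)\ge\beta\sum_jp_j\E U(P^j_{\kappa_j}).$$
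This is \eqref{tree}.

Return to the given market, and take $X^1,\dots,X^m\in\sX_+$. Let $\sigma_1\le\dots\le\sigma_m$ be the order statistics of the $\tau_j$, and let $\sigma_0=0$. Put $\kappa_j=\min\{k\ge1:\sigma_k=\tau_j\}$, so that $\{\kappa_j\le k\}=\{\tau_j\le\sigma_k\}\in\sF_{\sigma_k}$ for $k\ge1$. For $\delta\in(0,1)$ and $j\ge1$, choose $\sF_{\sigma_k}$-measurable variables with finitely many values such that
\begin{equation}\label{appr}
\delta\le R_k^j\le\delta+(1-\delta)X^j_{\sigma_k}/X^j_{\sigma_{k-1}}.
\end{equation}
Let $\sG_k$ be generated by the $R^j_i$ and the events $\{\kappa_j=i\}$, $i\le k$. This is a finite model as above.

Given a strategy $\alpha$ in it, invest at time $\sigma_{k-1}$ the fraction $(1-\delta)\alpha_k^j$ of wealth in $X^j$, and the rest in the bond. After $\sigma_m$ hold the bond. The resulting process belongs to $\sX_+$, and at each $\sigma_k$ it dominates the wealth of the finite model. Hence the supremum in the lemma is at least the right side of \eqref{tree}.

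Let the $R_k^j$ increase to their upper bounds in \eqref{appr}. By monotone convergence the supremum is at least $\beta\sum_jp_j\E U((1-\delta)^mX^j_{\tau_j})$. Let $\delta\downarrow0$ and maximize over the $X^j$. Restricting them to $\sX_+$ loses nothing, because $U(\delta+(1-\delta)w)\ge(1-\delta)U(w)$.\hfill$\diamond$

\bigskip
\noindent{\bf Proof of Lemma \ref{quant}:}
We begin with necessity, where constants depend only on $b$. For $w\ge1$, Lemma \ref{bell} gives
$$\tU(\ell/w)-\beta\tU(1/w)\ge B(\ell,1/w)\ge B(\ell,1)\ge\beta-\ell .$$
Taking $\ell=wU'(w)$ yields $U(w)\ge b\,(\phi(1/w)+1-1/w)$. This proves (C2). It also gives $U(2)\ge b/2$, and hence $\phi(b/4)\ge b/4$ by \eqref{fen}.

Let $D>0$ take two values. The one-step tree with root $(\E D,1)$ gives $\E\phi(D)\ge b\,\E\phi(D/\E D)$. Apply this to $D\in\{e^{-s},e^s\}$ with mean $e^{\pm s/2}$, and to $D\in\{1,e^{\pm2s}\}$ with mean $e^{\pm s}$. For bounded $s>0$, all probabilities involved are bounded away from zero. With $\Psi(s)=\max\{\phi(e^s),\phi(e^{-s})\}$ we get
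$$\Psi(3s/2)\lesssim\Psi(s),\qquad\Psi(s)\lesssim\phi(e^{\pm2s}).$$
So $\phi(z)\asymp\phi(z')$ whenever $|\log z|\asymp|\log z'|$ and both are at most $\log(4/b)$. By convexity,
$$\frac{\phi(z)}{|z-1|}\le|\phi'(z)|\le\frac{\phi(z^2)}{|z^2-z|}.$$
The increasing function $q(s)=\phi(1+s)/s$ therefore satisfies
\begin{equation}\label{dbl}
|I(1\pm s)-1|\asymp q(s)\asymp q(2s)\quad(0<s\le\tfrac12),\qquad q(\tfrac12)\gtrsim1 .
\end{equation}

It remains to show that $q$ decays at least like a power at zero. We adapt the classical double-or-nothing example, which shows that martingale transforms are unbounded in $L^1$. Let $0<s\le1$, $r=4^{-n}s$ and $d_k=1+2^kr$. A martingale $D$ starts at $d_0$. At step $k\le2n$ it moves from $d_{k-1}$ to $d_k$ or to $1$, with equal probabilities, and it is absorbed at $1$. Realize $D$ as the product of the labels of a zigzag martingale with root $(d_0,1)$, moving $y$ at odd steps and $\ell$ at even steps. Then $\E\phi(LY)=4^{-n}\phi(1+s)=rq(s)$.

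For odd $k<2n$, absorption at step $k+1$ has probability $2^{-k-1}$. On that event $Y\ge d_k/d_{k-1}\ge1+2^{k-2}r$, so $\phi(Y)\ge2^{k-2}r\,q(r/2)$. Hence $\E\phi(Y)\ge nr\,q(r/2)/8$. Fixing $n\ge16/b$, we obtain $q(4^{-n}s/2)\le q(s)/2$. Iterating this and \eqref{dbl} proves (C1).

We turn to sufficiency, where constants depend only on $K$. Put $\Phi(s)=\phi(1+s)$. By (C1), $\phi(1\pm s)\asymp s\Phi'(s)$ for $s\le1/2$, and $\Phi'(1/2)\gtrsim1$. By convexity,
\begin{equation}\label{lin}
\phi(z)\gtrsim|z-1|\,\Phi'(\tfrac12)\gtrsim1+z\qquad\mbox{for }|z-1|\ge\tfrac12 .
\end{equation}
Moreover, for all $\ell,y>0$,
\begin{equation}\label{glob}
\phi(y)\le K\,(\phi(\ell y)+\ell+y+1).
\end{equation}
For $y\le1/2$ this follows from (C2) and $U(1/y)\le\tU(\ell y)+\ell$. For $y\ge1/2$ it follows from $\phi'\le1$ and $\phi(1/2)\le K$.

Consider a zigzag martingale with root $(1,1)$ and depth $n$. Let $(L_k,Y_k)$ be the label after $k$ steps, frozen at the leaves, and let $D_k=L_kY_k$. Write $\E_k$ for conditional expectation given the first $k$ steps. Let $E$ be the event that $|Y_k-1|\vee|D_k-1|\ge1/2$ for some $k$. Let $\nu$ be the first such $k$, with $\nu=n$ outside $E$.

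For $k\le\nu$ we have $1/3<L_{k-1}<3$ and $Y_k-Y_{k-1}=v_k(D_k-D_{k-1})$, where $v_k\in\{0,1/L_{k-1}\}$ is predictable. Thus $Y_\nu-1=\mathcal Tf$, with
$$f=D_n-1,\qquad\mathcal Tg\triangleq\sum_{k\le\nu}v_k(\E_kg-\E_{k-1}g).$$
By Burkholder \cite{B66}, $\lambda\P(|\mathcal Tg|>\lambda)\lesssim\E|g|$ and $\E|\mathcal Tg|^p\lesssim\E|g|^p$, where we take $p=K+2$. Splitting $f$ at the level $\lambda$, as in Marcinkiewicz interpolation, gives
$$\P(|Y_\nu-1|>\lambda)\lesssim\E\min\{|f|/\lambda,\ |f|^p/\lambda^p\}.$$
The two power bounds in (C1) give, for every $r>0$,
$$\int_0^{1/2}\Phi'(\lambda)\min\{r/\lambda,\ r^p/\lambda^p\}\,d\lambda\lesssim r\,\Phi'(r\wedge\tfrac12).$$
Also $|f|\,\Phi'(|f|\wedge\frac12)\lesssim\phi(D_n)$. For $\Delta=|Y_\nu-1|\wedge\frac12$ we conclude that
\begin{equation}\label{loc}
\E\Phi(\Delta)\lesssim\E\phi(D_n).
\end{equation}

Outside $E$ we have $\phi(Y_n)\lesssim\Phi(\Delta)$. On $E$, only one coordinate moved at step $\nu$, so $L_\nu+Y_\nu\le3+3D_\nu$. There either $|D_\nu-1|\ge1/2$ or $\Delta=1/2$, so \eqref{lin} gives $1+D_\nu\lesssim\phi(D_\nu)+\Phi(\Delta)$. By \eqref{glob} and optional sampling,
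$$\E[\phi(Y_n){\bf 1}_E]\lesssim\E\phi(D_n)+\E[(L_\nu+Y_\nu+1){\bf 1}_E]\lesssim\E\phi(D_n)+\E\phi(D_\nu)+\E\Phi(\Delta).$$
Jensen's inequality and \eqref{loc} now give $\E\phi(Y_n)\lesssim\E\phi(D_n)$.\hfill$\diamond$

\bigskip
\noindent{\bf Proof of Lemma \ref{grow}:}
Clearly $U(wU(w))=O(U(w))$ implies $\Lambda<\infty$. Let $\lambda>\Lambda$, and choose $c$ with $U(cwU(w))\le\lambda U(w)$ for large $w$. Applying this twice gives, for large $w$,
$$U(wU(w))\le U(c^2wU(w)^2)\le\lambda^2U(w).$$
Put $y=\lambda/c$ and $t_0=cU(w)$. For large $w$, the concave function $t\mapsto U(tw)-yt$ is positive at $1$ and nonpositive at $t_0>1$. Its supremum $\tU(y/w)$ is thus attained on $(0,t_0]$, and is at most $U(t_0w)\le\lambda U(w)$.\hfill$\diamond$

\bigskip
\noindent{\bf Proof of Lemma \ref{key}:}
Write $X=\hat X$. Let $\theta$ be the minimum of $\tau$ and the first time $|X-1|\vee|Z-1|=1/2$. The measure $d\Q=Z_\theta\,d\P$ has density in $[\frac12,\frac32]$, and $X$ stopped at $\theta$ is a bounded $\Q$-martingale. We have
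$$d\langle N\rangle=A^2(X)\,d\langle X\rangle,\qquad dU(X)=\frac{U'(X)}{A(X)}\Big(dN+\frac12d\langle N\rangle\Big).$$
Being bounded above, $U(X)$ is a submartingale. Therefore
\begin{equation}\label{gain}
\E U(X_\tau)\ge\E U(X_\theta)=\frac12\,\E\int_0^\theta\psi''(X)\,d\langle X\rangle\asymp\E^\Q\psi(X_\theta).
\end{equation}
On the other hand, $\tU\le1/(\gamma-1)$ and $\tU(Z_\theta)\ge-3/2$. Hence
$$\E\tU(Z_\tau)+1\lesssim\E\phi(Z_\theta)+\P(\theta<\tau)\lesssim\E\Phi(|Z_\theta-1|)+\E\psi(X_\theta).$$
The convex function $\Phi$ satisfies $\Phi(2\lambda)\lesssim\Phi(\lambda)$. The Burkholder--Davis--Gundy inequality for such functions \cite{BDG} gives $\E\Phi(|Z_\theta-1|)\lesssim\E\Phi(\langle N\rangle_\theta^{1/2})$. By \eqref{gain}, it suffices to prove
\begin{equation}\label{goal}
\E^\Q\Phi(\langle N\rangle_\theta^{1/2})\lesssim\E^\Q\psi(X_\theta).
\end{equation}

For $k\ge1$ put $r_k=2^{-k}$ and $s_k=s(r_k)$, and let $\nu_k$ be the first time $|X-1|=r_k$. Set
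$$E_k=\{\nu_{k+1}\le\theta\},\qquad t_k=\frac1{s_k}\big(\langle N\rangle_{\nu_k\wedge\theta}-\langle N\rangle_{\nu_{k+1}\wedge\theta}\big)^{1/2}.$$
Then $t_k=0$ outside $E_k$, and $\langle N\rangle_\theta^{1/2}\le\sum_ks_kt_k$.

Let $g''=2A^2$ with $g(1)=g'(1)=0$. Up to $\theta$, the process $g(X)-\langle N\rangle$ is a $\Q$-martingale. By \eqref{RH}, $0\le g\lesssim s_k^2$ on $[1-r_k,1+r_k]$. So, from any stopping time, the remaining growth of $\langle N\rangle$ before $\nu_k\wedge\theta$ has conditional $\Q$-mean $\lesssim s_k^2$. The energy inequality \cite[Chapter VI]{DM} states that if these conditional means are at most $c$, then the conditional $n$-th moments are at most $n!\,c^n$. For a fixed even integer $p\ge K+2$, it gives $\E^\Q t_k^p\lesssim\Q(E_k)$.

Let $j$ be the least $k$ for which $E_k$ occurs; if there is none, then $\langle N\rangle_\theta=0$. The ratios $a_k=s_k/s_j$, $k\ge j$, decay geometrically. By H\"older's inequality, $(\sum_{k\ge j}a_kt_k)^p\lesssim\sum_{k\ge j}a_k^{p-1}t_k^p$. By \eqref{est}, $a_k^{p-1}\Phi(s_j)\lesssim\Phi(s_k)$. Consequently
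$$\Phi(\langle N\rangle_\theta^{1/2})\lesssim\Phi(s_j)\Big[1+\Big(\sum_{k\ge j}a_kt_k\Big)^p\Big]\lesssim\sum_{k\ge1}\Phi(s_k)({\bf 1}_{E_k}+t_k^p).$$
The left side of \eqref{goal} is therefore $\lesssim\sum_kr_ks_k\Q(E_k)$.

With $\xi=|X_\theta-1|$, Doob's inequality gives $r_{k+1}\Q(E_k)\le2\,\E^\Q[\xi{\bf 1}_{\{\xi\ge r_{k+2}\}}]$. Summing the geometrically decaying $s_k$ and using \eqref{est},
$$\sum_kr_ks_k\Q(E_k)\lesssim\E^\Q\Big[\xi\sum_{k:\,r_{k+2}\le\xi}s_k\Big]\lesssim\E^\Q[\xi\,s(\xi)]\asymp\E^\Q\psi(X_\theta).$$
This proves \eqref{goal}.\hfill$\diamond$

\end{document}
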